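# Testing for truncation of Pareto-type tails at all thresholds simultaneously

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for upper truncation of a Pareto tail are reported as a plot of p-values against the number $k$ of top observations, and $k$ is often chosen after the plot has been seen. We ask what this freedom costs. For the test of Aban, Meerschaert and Panorska (2006), in the form studied by Beirlant, Fraga Alves and Gomes (2016), the answer is a factor of two. Twice the smallest p-value in the plot is a valid p-value for every sample size, and no smaller factor has this property. No finite factor exists for the exactly calibrated version of the same test, nor for the second test of Beirlant *et al.* The inequality extends to every level of truncation, and the largest test statistic turns out to estimate the expected number of lost observations. As an application we obtain an upper confidence bound for the truncation point that is valid in finite samples whenever the parent density is log-convex in the tail. Asymptotically, the 95% interval is at most 1.24 times as long as is possible when the parent distribution is known.

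## 1 Introduction

The Pareto (Pa) distribution has right tail function (RTF) $\bar F_W(w)=(\tau/w)^{\alpha}$, $w\ge\tau>0$. More generally, a positive variable $W$ is of Pa-type when its tail quantile function $U_W(y)=F_W^{\leftarrow}(1-1/y)$ equals $y^{1/\alpha}\ell_U(y)$, with $\alpha>0$ and $\ell_U$ slowly varying. Losses, fire sizes and earthquake energies may follow such a law only up to an unknown limit $T\le\infty$. One then observes $n$ independent copies of $X=_d W\,|\,W<T$, with order statistics $X_{1,n}<\dots<X_{n,n}$. Throughout, $F_W$ is continuous, and
$$D_T=\bar F_W(T)/F_W(T),\qquad \lambda_n=nD_T .$$
Thus $\lambda_n$ is the expected number of values of $W$ that are lost while $n$ are retained.

Let $H_{k,n}=k^{-1}\sum_{j=1}^k\log (X_{n-j+1,n}/X_{n-k,n})$ be the Hill statistic and let $R_{k,n}=X_{n-k,n}/X_{n,n}$. Beirlant *et al.* (2016) write the test of $T=\infty$ due to Aban *et al.* (2006) as
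$$T_{A,k,n}=kR_{k,n}^{1/H_{k,n}},\qquad p_{A,k,n}=\exp(-T_{A,k,n}). \tag{1}$$
They also introduce a second test. With $E_{k,n}=k^{-1}\sum_{j=1}^k(X_{n-k,n}/X_{n-j+1,n})^{1/H_{k,n}}$, it is given by
$$T_{B,k,n}=\sqrt{12k}\;\frac{E_{k,n}-1/2}{1-E_{k,n}},\qquad p_{B,k,n}=\Phi(T_{B,k,n}). \tag{2}$$

Their limit theory, like its extension to generalized Pareto tails in Beirlant *et al.* (2017), concerns one deterministic sequence $k=k_n$. In applications the whole plot is inspected. For the earthquake fatalities in Beirlant *et al.* (2016), test (1) is borderline significant at small $k$. For the Groningen earthquakes, Beirlant *et al.* (2019) find significance for $k$ above 75 and go on to estimate $T$ in that range. How often does a non-truncated sample look significant somewhere in the plot?

Experience with the tail index suggests a pessimistic answer. The maximum over $k$ of the standardized Hill statistic grows like $\sqrt{\log\log n}$, and adaptive methods allow for this (Drees and Kaufmann, 1998; Boucheron and Thomas, 2015). Drees *et al.* (2020) find that a popular data-driven threshold makes the usual intervals undercover. The review of Belzile and Davison (2026) notes the lack of overall error control in another plot of p-values against thresholds.

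The purpose of this paper is to show that test (1) behaves much better. For a Pa sample of any size,
$$\mathbb P\Big(\min_{1\le k<n}p_{A,k,n}\le q\Big)\le 2q,\qquad 0<q<1, \tag{3}$$
and the constant is sharp. We know of no earlier result on these tests that holds simultaneously in $k$.

Inequality (3) also leads to confidence bounds for $T$. The bounds of Robson and Whitlock (1964), Cooke (1979), Weissman (1982) and Beirlant *et al.* (2019) use a prescribed number of order statistics and, outside parametric models, are justified asymptotically. The simulations in the last of these papers show coverage falling as $T$ grows. The bound given here keeps its level for all $n$ and $T$ over a nonparametric class, even when the most favourable $k$ is used.

Section 2 states the general form of (3), and Section 3 constructs the confidence bound. Sharpness, limit laws and efficiency are treated in Section 4. All proofs are in the supplementary material.

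## 2 Testing for truncation at all thresholds

For a level $u>0$, let
$$\mathcal K_u=\{1\le k<n:\ X_{n-k,n}>u\}$$
index the thresholds above $u$. A maximum over an empty set is read as 0.

**Theorem 1.** *Suppose that $\bar F_W$ is positive and that $y\mapsto\log\bar F_W(e^y)$ is convex for $y>\log u$. Then for every $n\ge2$, $T\in(u,\infty]$ and $z>0$,*
$$\mathbb P\Big(\max_{k\in\mathcal K_u}T_{A,k,n}\ge nD_T+z\Big)\le 2e^{-z}. \tag{4}$$

**Remark 1.** The hypothesis holds if the tail above $u$ is a Pa tail or a mixture of Pa tails. When $T=\infty$, it follows that $2p_{A,\hat k,n}$ is a valid p-value for any choice $\hat k\in\mathcal K_u$, however it depends on the data. For general $T$,
$$\max_{k\in\mathcal K_u}T_{A,k,n}-\log(2/q)$$
is a lower confidence bound for $nD_T$ at level $1-q$.

**Remark 2.** The factor two has a simple origin. For a non-truncated Pa sample, $T_{A,k,n}$ estimates $n\bar F_W(X_{n,n})$, which is approximately standard exponential and is the same for all $k$. We show that, given the plot up to $k$, the limiting exponential variable exceeds $T_{A,k,n}$ with probability at least $1/2$. The first-passage argument behind Lévy's maximal inequality then applies.

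## 3 Confidence bounds for the truncation point

For $y_1>\dots>y_{k+1}$ put
$$\Psi_k[y_j]=k\exp\left\{-\frac{k(y_1-y_{k+1})}{\sum_{j=1}^k(y_j-y_{k+1})}\right\},$$
so that $T_{A,k,n}=\Psi_k[\log X_{n-j+1,n}]$. Let $\phi$ be either the identity or the logarithm. In the spirit of Weissman (1982), we apply a scale-free statistic to the log-distances from a trial endpoint $\theta>X_{n,n}$:
$$T_{k,n}(\theta)=\Psi_k\big[-\log\{\phi(\theta)-\phi(X_{n-j+1,n})\}\big].$$
By Proposition 1 below, this is non-decreasing in $\theta$, with limit $T_{k,n}(\infty)=\Psi_k[\phi(X_{n-j+1,n})]$. For $\phi=\log$ the limit is $T_{A,k,n}$. Define
$$\bar T_{k,n}=\inf\{\theta>X_{n,n}:\ T_{k,n}(\theta)>\log(2/q)\},\qquad\inf\emptyset=\infty. \tag{5}$$
The bound can be computed by bisection and needs no estimate of $\alpha$ or $D_T$.

**Theorem 2.** *Suppose that on $(\phi(u),\infty)$ the variable $\phi(W)$ has a positive, non-increasing and log-convex density. Then for every $n\ge2$, $T\in(u,\infty]$ and $q\in(0,1)$,*
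$$\mathbb P\big(T\le\bar T_{k,n}\ \text{ for all } k\in\mathcal K_u\big)\ge1-q .$$

**Remark 3.** With $\phi$ the identity, the hypothesis holds on the whole support for the Pa and exponential distributions. It holds above a fixed $u$ for the Burr, Fréchet, absolute Student and lognormal distributions. For the Burr model $\bar F_W(w)=(1+w^2)^{-1}$ simulated by Beirlant *et al.* (2016), the second derivative of the log-density has the sign of $3w^4-6w^2-1$. One may therefore take $u=1.47$, above which lies 31% of the parent distribution.

No condition on the size of the bias is involved. If $u$ is not specified, the bound
$$\bar T_n=\min_{k\le K}\bar T_{k,n} \tag{6}$$
has coverage at least $1-q-\mathbb P(X_{n-K,n}\le u)$.

**Remark 4.** The bound may be infinite. This is unavoidable even for truncated exponential data (Holschneider *et al.*, 2011). Rejecting $T=\infty$ when $\bar T_{k,n}$ is finite for some $k\in\mathcal K_u$ gives a test of level $q$ over the class in Theorem 2.

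## 4 Asymptotics of the tests and bounds

We first compare three plots under the strict Pa model. There $T_{A,k,n}$ is a decreasing function of Fisher's (1929) ratio of the largest of $k$ exponential variables to their sum. Its RTF $\bar G_k(y)=\mathbb P(T_{A,k,n}\ge y)$ does not depend on $n$, $\alpha$ or $\tau$. One could therefore replace $p_{A,k,n}$ by the exact p-value $\tilde p_{k,n}=\bar G_k(T_{A,k,n})$.

**Theorem 3.** *Let $W$ be strict Pa and $T=\infty$. Then*

*(a)* $\displaystyle\lim_{q\to0}\lim_{n\to\infty}q^{-1}\,\mathbb P\big(\min_{k<n}p_{A,k,n}\le q\big)=2$;

*(b)* $\displaystyle\lim_{q\to0}\lim_{n\to\infty}q^{-1}\,\mathbb P\big(\min_{k<n}\tilde p_{k,n}\le q\big)=\infty$;

*(c)* $\displaystyle\lim_{n\to\infty}\mathbb P\big(\min_{k<n}p_{B,k,n}\le q\big)=1$ *for every $q\in(0,1)$.*

So the constant in (3) is best possible, and calibrating each test exactly destroys the inequality.

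For Pa-type distributions we assume that, for some constant $c$ and all large $y$,
$$|\log\ell_U(y)-c|\le b(y), \tag{7}$$
where $b$ is either zero, or non-increasing and regularly varying with index $\rho<0$. This follows from the second order condition in Beirlant *et al.* (2016); see Theorem B.2.2 in de Haan and Ferreira (2006). No convexity is assumed in the next result.

**Theorem 4.** *Let (7) hold, and let $n\to\infty$, $K\to\infty$ and $K/n\to0$, with*
$$(1+\lambda_n)\{K^{-1/2}+b(n/K)\}\log K\to0. \tag{8}$$
*Put $T^*_n=\max_{k\le K}T_{A,k,n}$.*

*(a) If $\lambda_n\to\lambda\in[0,\infty)$, then $T_n^*\to_d A^*(\lambda)$. The law of $A^*(\lambda)$ depends only on $\lambda$, and*
$$e^{-z}\le\mathbb P\big(A^*(\lambda)\ge\lambda+z\big)\le2e^{-z},\qquad z>0 .$$

*(b) If $\lambda_n\to\infty$, then*
$$T_n^*-nD_T\to_d\max(E,E'),$$
*where $E$ and $E'$ are independent standard exponential variables.*

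**Remark 5.** Although $T_{A,k,n}$ is fitted under the hypothesis of no truncation, its maximum estimates $nD_T$ with error $O_p(1)$ in the range (8). For bounded $\lambda_n$, condition (8) allows $K=n^{1-\varepsilon}$ for every $\varepsilon\in(0,1)$, whatever the value of $\rho$.

**Remark 6.** By (a), the test that rejects when $T_n^*\ge\log(2/q)$ has asymptotic level at most $q$ and asymptotic power at least $\min(1,qe^{\lambda}/2)$. The likelihood ratio of a truncated to a non-truncated sample is at most $(1+D_T)^n\le e^{\lambda_n}$. Hence no test of level $q$ has power above $qe^{\lambda_n}$, even when $F_W$ and the alternative $T$ are known. Estimating the tail and searching over thresholds together cost at most $\log2\approx0.69$ lost observations.

The confidence bound pays the same price, and here no second order condition is needed.

**Theorem 5.** *Let $W$ be of Pa-type with an ultimately monotone density. Let $n,T,K\to\infty$, with $K<n$ and $nD_T\to\infty$, and put $\sigma_n=T/(\alpha nD_T)$.*

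*(a) For either choice of $\phi$, the bound (6) satisfies*
$$\mathbb P(\bar T_n-X_{n,n}\le x\sigma_n)\to1\qquad\text{for every }x>\log(2/q).$$

*(b) Let $\tilde T_n$ be any upper bound, possibly depending on $F_W$, with coverage at least $1-q$ at every truncation point. Then*
$$\limsup\mathbb P(\tilde T_n-X_{n,n}\le x\sigma_n)\le qe^x<1\qquad\text{for }0<x<\log(1/q).$$

**Remark 7.** For $q=0.05$, the interval $[X_{n,n},\bar T_n]$ has asymptotic length at most $3.69\,\sigma_n$, and a known parent would not allow a constant below $\log 20\approx3.00$. In the same units, the interval of Robson and Whitlock (1964) and Cooke (1979) has an exponential limiting length with mean $(1-q)/q=19$.

## 5 Conclusion

We have determined the effect of choosing the threshold freely when testing for truncation. The main findings are the following.

- Within the Pa range, the smallest p-value of the test of Aban *et al.* may be reported provided it is doubled. The factor is sharp. Neither the exact p-values nor those of $T_B$ admit such a correction.
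- The largest value of $T_A$ gives a finite-sample lower confidence bound for $nD_T$. Under (8) it estimates $nD_T$ with an error that is bounded in probability.
- Inverting the statistic gives an upper confidence bound for $T$ that is valid at every level of truncation and nearly as short as with a known parent.

The analyst still specifies a range of thresholds, through $u$ or $K$, but need not select one within it.

---

## Supplementary material: Proofs

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process, with counting function $N$. Since $\Gamma_j/\Gamma_{n+1}$, $j\le n$, are uniform order statistics, we may take
$$X_{n-j+1,n}=U_W(1/V_j),\qquad V_j=\bar F_W(X_{n-j+1,n})=F_W(T)\Big(D_T+\frac{\Gamma_j}{\Gamma_{n+1}}\Big). \tag{S1}$$
For $\lambda>-\Gamma_1$ define
$$L_k(\lambda)=\log\frac{\lambda+\Gamma_{k+1}}{\lambda+\Gamma_1},\qquad H_k(\lambda)=\frac1k\sum_{j=1}^k\log\frac{\lambda+\Gamma_{k+1}}{\lambda+\Gamma_j},$$
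$$A_k(\lambda)=\Psi_k[-\log(\lambda+\Gamma_j)]=ke^{-L_k(\lambda)/H_k(\lambda)},\qquad A^*(\lambda)=\sup_{k\ge1}A_k(\lambda).$$
For a non-truncated strict Pa sample, $T_{A,k,n}=A_k(0)$ for all $k<n$.

For fixed $\lambda\ge0$, the sequence $(\lambda+\Gamma_j)_j$ has the law of $(\Gamma_j)_j$ given $\Gamma_1>\lambda$. Hence, for every measurable set $\mathcal C$ of sequences,
$$\mathbb P\big((A_k(\lambda))_k\in\mathcal C\big)=e^{\lambda}\,\mathbb P\big((A_k(0))_k\in\mathcal C,\ \Gamma_1>\lambda\big). \tag{S2}$$

We also use the Rényi representation. The variables $Z_j=j\log(\Gamma_{j+1}/\Gamma_j)$ are independent standard exponentials, and $(Z_1,\dots,Z_k)$ is independent of $\Gamma_{k+1}$. With $S_k=Z_1+\dots+Z_k$, we have $kH_k(0)=S_k$ and $L_k(0)=\sum_{j\le k}Z_j/j$.

The first proposition is a convex ordering comparison of the kind used by Barlow and Proschan (1966).

**Proposition 1.** *(a) If $h$ is convex and strictly increasing on $[y_{k+1},y_1]$, then $\Psi_k[h(y_j)]\le\Psi_k[y_j]\le k/e$. The first inequality is an equality for affine $h$.*

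*(b) If $v_1<\dots<v_{k+1}$, then $\Psi_k[-\log(d+v_j)]$ is continuous and non-decreasing in $d>-v_1$, and tends to $\Psi_k[-v_j]$ as $d\to\infty$.*

**Proof.** We have $\Psi_k=ke^{-k/s}$, where $s=\sum_{j\le k}(y_j-y_{k+1})/(y_1-y_{k+1})\le k$. Applying a convex increasing $h$ cannot increase any term of $s$, and an affine $h$ changes none. This gives (a).

Lowering $d$ by $\delta>0$ applies the map $y\mapsto-\log(e^{-y}-\delta)$, whose derivative $1/(1-\delta e^y)$ is positive and increasing. Monotonicity thus follows from (a). The limit follows from affine invariance and $d\log(1+v_j/d)\to v_j$. ∎

The next proposition rests on the fact that a positively weighted sum of exponential variables has median at most its mean. For inequalities of this type see Székely and Bakirov (2003); we include a direct proof.

**Proposition 2.** *Let $\mathcal F_k=\sigma(Z_1/S_k,\dots,Z_k/S_k)$. Then $A_1(0),\dots,A_k(0)$ are $\mathcal F_k$-measurable, and*
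$$\mathbb P\big(\Gamma_1\ge A_k(0)\mid\mathcal F_k\big)\ge\tfrac12 .$$

**Proof.** Put $g_i=L_i(0)/S_i$, so that $A_i(0)=ie^{-ig_i}$. For $i\le k$, the ratio $g_i$ is unchanged when $Z_1,\dots,Z_k$ are divided by $S_k$. This proves measurability.

The proportions $Z_j/S_k$ are independent of $S_k$, so $\mathcal F_k$, $S_k$ and $\Gamma_{k+1}$ are mutually independent. Moreover $\Gamma_1=\Gamma_{k+1}e^{-g_kS_k}$. It therefore suffices to show that $\mathbb P(Y\le0)\ge1/2$ for every constant $g>0$, where
$$Y=g(S_k-k)-\log(\Gamma_{k+1}/k).$$

Let $\psi$ be the digamma function. The Weierstrass product gives
$$\mathbb E\,\Gamma_{k+1}^{-it}=\frac{\Gamma(k+1-it)}{\Gamma(k+1)}=e^{-it\psi(k+1)}\prod_{j>k}\frac{e^{-it/j}}{1-it/j}.$$
Set $a_j=g$ for $j\le k$ and $a_j=1/j$ for $j>k$. Set also $c_k=\psi(k+1)-\log k$, which is positive because $\psi$ increases and $\int_k^{k+1}\psi=\log k$. Then $\mathbb Ee^{itY}=r(t)e^{-i\vartheta(t)}$, with
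$$r(t)=\prod_{j\ge1}(1+a_j^2t^2)^{-1/2},\qquad\vartheta(t)=c_kt+\sum_{j\ge1}\{a_jt-\arctan(a_jt)\}.$$
The inversion formula of Gil-Pelaez (1951) yields
$$\mathbb P(Y\le0)=\frac12+\frac1\pi\int_0^\infty\frac{r(t)}{t}\sin\vartheta(t)\,dt ,$$
and the integral converges absolutely.

On $(0,\infty)$ the function $r$ decreases, while
$$\vartheta'(t)=c_k+\sum_{j\ge1}\frac{a_j^3t^2}{1+a_j^2t^2}$$
is positive and increasing. The substitution $s=\vartheta(t)$ turns the integral into $\int_0^\infty w(s)\sin s\,ds$, where $w(\vartheta(t))=r(t)/\{t\vartheta'(t)\}$ is positive and decreasing. Each period $[2m\pi,2(m+1)\pi]$ therefore contributes a non-negative amount. ∎

**Proof of Theorem 1.** Let $J$ be the first $k$ with $A_k(0)\ge z$. Since $\{J=k\}\in\mathcal F_k$, Proposition 2 gives
$$e^{-z}=\mathbb P(\Gamma_1\ge z)\ge\sum_{k\ge1}\mathbb P\big(J=k,\ \Gamma_1\ge A_k(0)\big)\ge\tfrac12\,\mathbb P(J<\infty).$$
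Applying this at levels increasing to $z$, we obtain
$$\mathbb P\big(A^*(0)\ge z\big)\le2e^{-z}. \tag{S3}$$

*First let $T=\infty$.* On $(\log u,\infty)$ the function $-\log\bar F_W(e^y)$ is concave and tends to infinity, so it is strictly increasing. Its inverse $h$ is convex and strictly increasing. For $k\in\mathcal K_u$ and $j\le k+1$, (S1) gives
$$\log X_{n-j+1,n}=h(\log\Gamma_{n+1}-\log\Gamma_j).$$
By Proposition 1(a), $T_{A,k,n}\le A_k(0)$, and (4) follows from (S3).

*Now let $T<\infty$.* The sample has the law of a non-truncated sample conditioned on all its values being below $T$. That event has probability $(1+D_T)^{-n}\ge e^{-nD_T}$. By the first case, the probability in (4) is at most $e^{nD_T}\cdot2e^{-nD_T-z}=2e^{-z}$. ∎

**Proof of Theorem 2.** By monotonicity, $\bar T_{k,n}<T$ implies $T_{k,n}(T)>\log(2/q)$. It suffices to show that the latter happens for some $k\in\mathcal K_u$ with probability at most $q$. Let $f$ be the density of $\phi(W)$.

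For $T<\infty$, the quantity $T_{k,n}(T)$ is statistic (1) computed from the sample of $X'=1/\{\phi(T)-\phi(X)\}$. The event $X>u$ is the event $X'>u':=1/\{\phi(T)-\phi(u)\}$. For $y>\log u'$,
$$\mathbb P(X'>e^y)=\frac{e^{-y}}{F_W(T)}\int_0^1f\big(\phi(T)-we^{-y}\big)\,dw .$$
The argument of $f$ is concave in $y$, and $\log f$ is convex and non-increasing. So the integrand is log-convex in $y$, and by Hölder's inequality so is the integral. The non-truncated case of Theorem 1 applies to $X'$ and $u'$, and gives the claim.

For $T=\infty$, take $X'=e^{\phi(X)}$ and $u'=e^{\phi(u)}$. Then $\mathbb P(X'>e^y)=\int_0^\infty f(y+w)\,dw$ is log-convex for $y>\log u'$, and Theorem 1 applies again. ∎

The asymptotic results require two further propositions. Below, $\mathcal W$ is a standard Wiener process and $E$ is an independent standard exponential variable. We use the classical fact that $\sup_{t>0}\{\mathcal W(t)-\beta t\}$ is exponential with rate $2\beta$ for $\beta>0$.

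**Proposition 3.** *(a) Almost surely, $A_k(\lambda)\to\lambda+\Gamma_1$ as $k\to\infty$, for all $\lambda>-\Gamma_1$.*

*(b) Let $\lambda\to\infty$ and $\nu=\lambda^2\log^2\lambda$. For each $t>0$ let $k(t)\sim\nu/t$ be an integer. Then, in the sense of finite-dimensional distributions,*
$$A_{k(t)}(\lambda)-\lambda\to_d E+\mathcal W(t)-t .$$

**Proof.** Writing each logarithm in $H_k(\lambda)$ as an integral gives
$$kH_k(\lambda)=\int_{\Gamma_1}^{\Gamma_{k+1}}\frac{N(s)}{\lambda+s}\,ds=S_k-\lambda\int_{\Gamma_1}^{\Gamma_{k+1}}\frac{N(s)}{s}\,\frac{ds}{\lambda+s}. \tag{S4}$$
Almost surely, $N(s)/s$ is bounded and tends to 1, $\Gamma_{k+1}/k\to1$, and $S_k/k=1+o(1/\log k)$.

(a) For fixed $\lambda$, the last term in (S4) is $O(\log k)$, so $H_k(\lambda)=1+o(1/\log k)$. Also $L_k(\lambda)=\log k-\log(\lambda+\Gamma_1)+o(1)$. Hence
$$\log A_k(\lambda)=\log k-L_k(\lambda)/H_k(\lambda)\to\log(\lambda+\Gamma_1).$$

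(b) Write $k=k(t)$. Almost surely $L_k(\lambda)\sim\log\lambda$. The last integral in (S4) is also asymptotic to $\log\lambda$, since $N(s)/s\to1$ and any bounded range of $s$ contributes $o(1)$. Therefore
$$\Delta(t):=\sqrt\nu\,\{H_k(\lambda)-1\}=\frac\nu k\left\{\frac{S_k-k}{\sqrt\nu}-1+o(1)\right\}.$$
By the multivariate central limit theorem, the finite-dimensional distributions of $\Delta$ converge to those of $t\mathcal W(1/t)-t$. By time inversion this process has the law of $\mathcal W(t)-t$.

For fixed $m$, the variables $Z_1,\dots,Z_m$ have a vanishing effect on $(S_k-k)/\sqrt\nu$. So $\Delta$ is asymptotically independent of $A_m(0)$. Since $A_m(0)\to\Gamma_1$ by (a), it is also asymptotically independent of $\Gamma_1$.

Finally, $\log\{(\lambda+\Gamma_{k+1})/k\}=O_p(\lambda/k+k^{-1/2})=o_p(1/\lambda)$. Thus
$$\log A_k(\lambda)=\log k-L_k(\lambda)+L_k(\lambda)\frac{H_k(\lambda)-1}{H_k(\lambda)}=\log(\lambda+\Gamma_1)+\frac{\Delta(t)+o_p(1)}{\lambda}.$$
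Exponentiating gives $A_k(\lambda)=\lambda+\Gamma_1+\Delta(t)+o_p(1)$. ∎

**Proposition 4.** *Let $\lambda\to\infty$ and $K/(\lambda\log\lambda)^2\to\infty$, where $K=\infty$ is allowed. Then for every $z>0$,*
$$\mathbb P\Big(\sup_{k\le K}A_k(\lambda)>\lambda+z\Big)\to\Pi(z):=2e^{-z}-e^{-2z}.$$

**Proof.** For a finite set $G\subset(0,\infty)$, put
$$M_G(\cdot)=\max_{t\in G}A_{k(t)}(\cdot),\qquad \Pi_G(z)=\mathbb P\Big(E+\max_{t\in G}\{\mathcal W(t)-t\}>z\Big).$$
The sum of independent exponential variables with rates 1 and 2 has RTF $\Pi$, so $\sup_G\Pi_G(z)=\Pi(z)$. Eventually $k(t)\le K$ for all $t\in G$. Proposition 3(b) therefore shows that the lower limit is at least $\Pi(z)$.

For the upper limit, we use (S3) to control the indices outside the grid. Put $y=\lambda+z$ and fix $a>0$. By (S2),
$$\mathbb P\big(A^*(\lambda)>y\big)\le\mathbb P\big(M_G(\lambda)>y\big)+e^{\lambda}\,\mathbb P\big(A^*(0)>y\ge M_G(0)\big).$$
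By (S3), and by (S2) at $y-a$, the last probability equals
$$\mathbb P\big(A^*(0)>y\big)-\mathbb P\big(M_G(0)>y\big)\le2e^{-y}-e^{a-y}\,\mathbb P\big(M_G(y-a)>y\big).$$
Since $y-a\sim\lambda$, Proposition 3(b) applies at $y-a$ with the same $k(t)$. Hence
$$\limsup\mathbb P\big(A^*(\lambda)>\lambda+z\big)\le\Pi(z)+e^{-z}\{2-e^a\,\Pi_G(a)\}.$$
The infimum of the right side over $G$ is $\Pi(z)+e^{-z-a}$. Now let $a\to\infty$. ∎

**Proof of Theorem 3.** Under (S1), none of the three p-values depends on $n$. Each limit in $n$ is therefore the probability that the p-value is at most $q$ for some $k\ge1$. Write $q=e^{-z}$ and fix $a>0$.

(a) The upper bound is (S3). By (S2) and Proposition 4, as $z\to\infty$,
$$e^z\,\mathbb P\big(A^*(0)>z\big)\ge e^a\,\mathbb P\big(A^*(z-a)>z\big)\to2-e^{-a}.$$
Let $a\to\infty$.

(b) Fix $t>0$, and put $k=k(t)=\lceil z^2\log^2z/t\rceil$ and $y=z+1-t/2$. Proposition 2 and (S2) give
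$$\bar G_k(y)\le2\,\mathbb P\big(A_k(0)\ge y,\ \Gamma_1>y\big)=2e^{-y}\,\mathbb P\big(A_k(y)\ge y\big).$$
By Proposition 3(b), the last probability tends to
$$\mathbb P\big(E+\mathcal W(t)\ge t\big)\le\mathbb E\,e^{\mathcal W(t)-t}=e^{-t/2}.$$
Thus $\bar G_k(y)\le\{2/e+o(1)\}q$. For large $z$, the exact p-value at $k(t)$ is consequently at most $q$ whenever $A_{k(t)}(0)>z+1-t/2$.

Apply this to each $t$ in a finite set $G$. By (S2) at $z-a$ and Proposition 3(b), the lower limit in (b) is at least
$$e^a\,\mathbb P\Big(E+\max_{t\in G}\{\mathcal W(t)-t/2\}>a+1\Big).$$
The supremum over $G$ is $e^a\,\mathbb P(E+E'>a+1)=(a+2)/e$, which is unbounded in $a$.

(c) Put $Y_{j,k}=\sum_{i=j}^kZ_i/i$, so that $E_{k,n}=k^{-1}\sum_{j\le k}\exp(-kY_{j,k}/S_k)$. Let $B_k=\sqrt k\,(E_{k,n}-1/2)$. Under the strict Pa model, $B_k\to_d\mathcal N(0,1/48)$ (Beirlant *et al.*, 2016, proof of Theorem 3(c)).

Suppose that $S_k/k\to1$, and alter $Z_1,\dots,Z_m$. This changes at most $m$ of the $Y_{j,k}$, and changes $k/S_k$ by $O(1/k)$. The summands of $E_{k,n}$ lie in $[0,1]$, and $k^{-1}\sum_jY_{j,k}=S_k/k$ is bounded. Hence $B_k$ changes by $O(k^{-1/2})$.

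By Kolmogorov's zero–one law, $\liminf B_k$ is almost surely constant. For every $x$,
$$\mathbb P(\liminf B_k\le-x)\ge\lim\mathbb P(B_k\le-x)>0,$$
so this constant is $-\infty$. Since $T_{B,k,n}\le\sqrt{12}\,B_k$ whenever $B_k<0$, part (c) follows. ∎

**Proof of Theorem 4.** Put $\lambda_n'=D_T\Gamma_{n+1}$ and $M_n=\max_{k\le K}A_k(\lambda_n')$. By (8), $\lambda_n'-\lambda_n=O_p(\lambda_n/\sqrt n)=o_p(1)$. We first prove the assertions for $M_n$.

In case (a), the functions $A_k(\cdot)$ are continuous and non-decreasing on $[0,\infty)$. Their limit in Proposition 3(a) is continuous, so the convergence is locally uniform. It follows that $\max_{k\le K}A_k(\cdot)\to A^*(\cdot)$ locally uniformly, and that $A^*$ is continuous. Thus $M_n\to_pA^*(\lambda)$. The lower tail bound follows from $A^*(\lambda)\ge\lambda+\Gamma_1$, and the upper one from (S2) and (S3).

In case (b), condition (8) implies $K/(\lambda_n\log\lambda_n)^2\to\infty$. Fix $\varepsilon>0$. With probability tending to one, monotonicity places $M_n$ between $\max_{k\le K}A_k(\lambda_n-\varepsilon)$ and $\max_{k\le K}A_k(\lambda_n+\varepsilon)$. Apply Proposition 4 and let $\varepsilon\to0$. The limit distribution function of $M_n-\lambda_n$ is then $1-\Pi(z)=(1-e^{-z})^2$, as claimed.

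It remains to show that $T_n^*-M_n\to_p0$. Since $\lambda_n=o(K)$, we have $V_{K+1}\le2K/n$ with probability tending to one. By (S1) and (7), uniformly in $k\le K$,
$$\alpha H_{k,n}=H_k(\lambda_n')+O_p\big(b(n/K)\big),\qquad-\alpha\log R_{k,n}=L_k(\lambda_n')+O_p\big(b(n/K)\big).$$
Here $L_k(\lambda_n')\le\log(\Gamma_{K+1}/\Gamma_1)=O_p(\log K)$. For $0\le\mu\le2k$, the inequality $\log x\ge1-1/x$ gives
$$H_k(\mu)\ge\frac{\sum_{j\le k}(\Gamma_{k+1}-\Gamma_j)}{k(2k+\Gamma_{k+1})}.$$
The right side is positive and tends to $1/6$ almost surely, so its infimum over $k$ is positive. As $\mathbb P(\lambda_n'\le2\lambda_n)\to1$, we conclude from (8) that
$$\max_{\lambda_n\le k\le K}\left|\log\frac{T_{A,k,n}}{A_k(\lambda_n')}\right|=O_p\big(b(n/K)\log K\big)=o_p\Big(\frac1{1+\lambda_n}\Big). \tag{S5}$$

For $k<\lambda_n$, both statistics are at most $\lambda_n/e$ by Proposition 1(a). Since $M_n-\lambda_n$ has a positive finite limit in distribution, $M_n$ is $O_p(1+\lambda_n)$ and, with probability tending to one, is attained at some $k\ge\lambda_n$. By (S5), the maximum of $T_{A,k,n}$ over $\lambda_n\le k\le K$ equals $M_n+o_p(1)$. With probability tending to one it exceeds $\lambda_n$, and so equals $T_n^*$. ∎

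**Proof of Theorem 5.** Let $f_W$ be the density of $W$. The monotone density theorem gives $wf_W(w)/\bar F_W(w)\to\alpha$. Hence
$$\log\{\bar F_W(w)/\bar F_W(T)\}=\{\alpha+o(1)\}\log(T/w)\qquad\text{as }w,T\to\infty. \tag{S6}$$

(a) For fixed $j$, (S1) shows that almost surely $X_{n-j+1,n}\to\infty$ and
$$\bar F_W(X_{n-j+1,n})/\bar F_W(T)=1+\{\Gamma_j+o(1)\}/\lambda_n .$$
By (S6), $(T-X_{n-j+1,n})/\sigma_n\to\Gamma_j$.

Put $\theta_n=X_{n,n}+x\sigma_n$. Both $(\theta_n-X_{n-j+1,n})/\sigma_n$ and $\alpha\lambda_n\log(\theta_n/X_{n-j+1,n})$ then converge to $x-\Gamma_1+\Gamma_j$. For either $\phi$ and each fixed $k$, the affine invariance of $\Psi_k$ gives
$$T_{k,n}(\theta_n)\to A_k(x-\Gamma_1)\quad\text{almost surely}.$$
By Proposition 3(a), the right side tends to $x>\log(2/q)$ as $k\to\infty$. So almost surely there is a $k$ with $T_{k,n}(\theta_n)>\log(2/q)$ for all large $n$. Since $K\to\infty$, eventually $\bar T_n\le\theta_n$.

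(b) Put $T'=T+x\sigma_n$, and let subscripts on $\mathbb P$ indicate the truncation point. As $X_{n,n}<T$, the event in (b) implies $\tilde T_n<T'$. The density of $\mathbb P_T$ with respect to $\mathbb P_{T'}$ is at most
$$\left\{\frac{F_W(T')}{F_W(T)}\right\}^n\le\exp\left[\lambda_n\left\{1-\frac{\bar F_W(T')}{\bar F_W(T)}\right\}\right],$$
and the right side tends to $e^x$ by (S6). Coverage at $T'$ means $\mathbb P_{T'}(\tilde T_n<T')\le q$. Therefore $\mathbb P_T(\tilde T_n<T')\le qe^x+o(1)$. ∎
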